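\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\operatorname{NN}}
\newcommand{\HH}{\mathcal H^s_v}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\supp}{\operatorname{supp}}

\title{How Much Does A Small Support Help A ReLU Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the volume of a function's support affects its approximation by ReLU networks. Let $f$ be H\"older smooth of order $s>0$ and nonzero only on a subset of $[0,1]^d$ of volume at most $v$. We construct a network of width $O(N)$ and depth $O(L)$, without pooling, which vanishes wherever $f$ does and has uniform error of order
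\[
\left(\frac{v\log(2/v)}{N^2L\,\big(L\log N+\log(2/v)\big)}\right)^{s/d}.
\]
This rate is optimal for all $N$, $L$ and $v$ among networks whose weights are of the size we use. It is also optimal among networks with arbitrary weights if the depth is at most polynomial in the width, if the width is bounded, or if $v\le (NL)^{-L}$. The rate changes form at $v=N^{-L}$, below which it depends on the architecture only through the number of parameters. The lower bound for arbitrary weights comes from a new estimate of the number of sign patterns of a deep network.
\end{abstract}

\section{Introduction}

A model of a compactly supported function $f:\R^d\to\R^D$ should reproduce its values and should vanish where $f$ vanishes. The set $\{f\ne0\}$ is often far smaller than any cube containing it. For example, the distance to the complement of the $\delta$-neighbourhood of a curve of length one is nonzero only on a set of volume $O(\delta^{d-1})$. We ask how much a network gains from this.

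Kratsios and Zamanlooy \cite{KZ} formalized approximation with controlled support through a topology $\tau$ on $L^1_{\rm loc}(\R^d,\R^D)$. For $d$ a power of $2$, their Theorems 2 and 3 show that ReLU networks with bilinear pooling layers are $\tau$-dense and approximate a Lipschitz target while vanishing outside a cube around its support. For width $O(N)$ and depth $O(L)$, the underlying error estimate \cite[Lemma 4]{KZ} is of order
\begin{equation}\label{eq:KZ}
\log\big(\operatorname{cap}(\supp f)\big)\,\operatorname{diam}(\supp f)\,\operatorname{Lip}(f)\,(N^2L^2\log N)^{-1/d},
\end{equation}
where $\operatorname{cap}$ is the metric capacity. They leave open whether pooling can be avoided. It can, and the qualitative statement is the easy part of this paper.

\begin{theorem}[Universality Without Pooling]\label{thm:dense}
Let $d,D\ge1$, and let $\varrho:\R\to\R$ be continuous, non-affine and piecewise linear with finitely many pieces. Feedforward networks with activation $\varrho$ and no pooling are $\tau$-dense in $L^1_{\rm loc}(\R^d,\R^D)$.
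\end{theorem}

\paragraph{Quantitative Approximation In Terms Of The Volume Of The Support.}
The support of a nonzero continuous function has interior points, so the capacity factor in \eqref{eq:KZ} lies between positive constants depending only on $d$. Thus \eqref{eq:KZ} does not improve as the support becomes thin. Our main result measures the support by its volume instead.

Fix $s>0$ and put $k=\lceil s\rceil$. For $0<v\le1$, let $\HH$ consist of the maps $f\in C^{k-1}(\R^d,\R^D)$ such that
\[
f=0\text{ outside }[0,1]^d,\qquad \mu\{f\neq0\}\le v,\qquad
|\partial^\alpha f_j(x)-\partial^\alpha f_j(y)|\le\|x-y\|^{s-k+1}
\]
for all $x,y$, all components $f_j$ and all $|\alpha|=k-1$. Here $\mu$ is Lebesgue measure. Nothing is assumed about the shape of $\{f\ne0\}$. With logarithms to base $2$, define
\begin{equation}\label{eq:K}
K=K(N,L,v)=N^2L\left(1+\frac{L\log N}{\log(2/v)}\right).
\end{equation}

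\begin{theorem}[Approximation Inside The Support]\label{thm:upper}
There is $C=C(s,d,D)$ such that, for all integers $N\ge2$ and $L\ge1$, all $v\in(0,1]$ and all $f\in\HH$, some ReLU network $g$ without pooling satisfies:
\begin{enumerate}
\item[(i)] \textbf{Support:} $g_j(x)$ lies between $0$ and $f_j(x)$ for all $x\in\R^d$ and all $j$. In particular, $g$ vanishes wherever $f$ does.
\item[(ii)] \textbf{Error:} $\|f-g\|_{L^p(\R^d)}\le C\,v^{1/p}\,(v/K)^{s/d}$ for all $1\le p\le\infty$.
\item[(iii)] \textbf{Size:} $g$ has width at most $CN$ and depth at most $CL$. Its weights and biases are at most $(Nv^{-1/L})^C$ in absolute value.
\end{enumerate}
\end{theorem}

To compare with \eqref{eq:KZ}, take $s=1$ and rescale, so that $v=\mu\{f\ne0\}/\operatorname{diam}(\supp f)^d$. Up to constants, Theorem~\ref{thm:upper} multiplies \eqref{eq:KZ} by at most $(v\log(2/v))^{1/d}$, a bounded factor which tends to $0$ with $v$. It also removes the pooling and the restriction on $d$, and it replaces the enclosing cube by the support itself.

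\paragraph{Matching Lower Bounds.}
The next result applies even to networks which ignore the support constraint. Write $\NN(N,L)$ for the ReLU networks of width at most $N$ and depth at most $L$, and put
\[
K^*=N^2L\left(1+\frac{L\min\{N,\log(NL)\}}{\log(2/v)}\right).
\]

\begin{theorem}[Optimality]\label{thm:lower}
Let $N\ge2$, $L\ge1$, $v\in(0,1]$ and $1\le p\le\infty$.
\begin{enumerate}
\item[(i)] \textbf{Arbitrary Weights:} Some $f\in\HH$ satisfies $\|f-g\|_{L^p([0,1]^d)}\ge c\,v^{1/p}(v/K^*)^{s/d}$ for all $g\in\NN(N,L)$, where $c=c(s,d)>0$.
\item[(ii)] \textbf{Bounded Weights:} Let $b\ge1$. Some $f\in\HH$ satisfies $\|f-g\|_{L^p([0,1]^d)}\ge c\,v^{1/p}(v/K)^{s/d}$ for all $g\in\NN(N,L)$ with weights and biases bounded by $(Nv^{-1/L})^b$, where $c=c(s,d,b)>0$.
\end{enumerate}
\end{theorem}

Multiplying $N$ and $L$ by constants changes $K$ by a constant factor. Hence (ii) matches Theorem~\ref{thm:upper} with no relation imposed between $N$, $L$ and $v$. Part (i) matches it whenever $L\le N^b$, or $N\le b$, or $v\le(NL)^{-L}$, because then $K^*\le(b+1)K$. In all these cases, once $N$ and $L$ exceed a constant, the worst-case uniform error is of order
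\begin{equation}\label{eq:phases}
\left(\frac{v\log(2/v)}{N^2L^2\log N}\right)^{s/d}\quad\text{if }v\ge N^{-L},
\qquad\qquad
\left(\frac{v}{N^2L}\right)^{s/d}\quad\text{if }v\le N^{-L}.
\end{equation}

The usual shattering argument does not detect the cost of locating the support. We obtain part (i) from the following count.

\begin{theorem}[Sign Patterns Of Deep ReLU Networks]\label{thm:count}
Let $W$ be the number of weights and biases of the fully connected architecture with $d$ inputs, $L$ hidden layers of width $N$, and one output. For any $m\ge W$ points $x_1,\dots,x_m\in\R^d$, the number of vectors $(\mathbf 1[g(x_i)>0])_{i\le m}$ with $g\in\NN(N,L)$ is at most
\[
\Big(\frac{em}{W}\Big)^{W}\,(6L+6)^W\,\min\{3^N,\,8eNL\}^{WL}.
\]
\end{theorem}

The layer-by-layer count of \cite{BMM,BHLM} raises $m$ to a power of order $WL$. The count of \cite{GJ} has the exponent $W$, but pays a factor $2^{O(WNL)}$. Theorem~\ref{thm:count} has both the exponent $W$ and a logarithmic cost per parameter and layer. At $v=N^{-L}$, the better of the two earlier counts would overestimate $K$ by a factor of order $\min\{L,N/\log N\}$.

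\subsection{Connection To Earlier Work}

The best available bound for general H\"older targets on a cube is $(N^2L^2\log N)^{-s/d}$. Following Yarotsky \cite{Y18}, it was proved for $s\le1$ by Shen, Yang and Zhang \cite{SYZ}, and recently for all $s>0$, with bounded weights, by Nagler \cite{Nagler}. This is the case $v=1$ of \eqref{eq:phases}.

Some gain for small $v$ follows from the Sobolev rates of Siegel \cite{Siegel} and Yang \cite{Yang}, which rest on encodings of sparse vectors. For integer $s$, members of $\HH$ have $W^{s,q}$-norm $O(v^{1/q})$. So \cite[Theorem 2.1]{Yang} gives uniform error $C_q\,v^{1/q}(NL)^{-2s/d}$ for each $q\ge1$ with $1/q<s/d$. Compared with \eqref{eq:phases}, this loses a power of $v$ and a power of $\log N$. Nagler and Langer \cite{NL} treat sets of low Minkowski dimension, but measure the error only on the set, so the network need not locate it. Siegel \cite{Siegel2} showed that interpolation at $n$ exponentially close points needs order $n$ parameters. The second regime of \eqref{eq:phases} is a related effect, for which we also find the threshold. To our knowledge, neither the rate \eqref{eq:phases} for small $v$ nor Theorem~\ref{thm:count} was known.

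Compactly supported ReLU networks without pooling are well known; see \cite{GKNV} and, recently, \cite{NWNG,Zhang}. We therefore claim little novelty for Theorem~\ref{thm:dense}. Our construction also uses several established devices:
\begin{itemize}
\item bit extraction \cite{BMM,BHLM}, and the scanning of stored position--value pairs \cite{VYS,YY};
\item the representation of piecewise linear functions from \cite{DDFHP}, for which we follow the slope-jump argument of \cite{Nagler};
\item multiplication by means of sawtooth functions \cite{Y17,LSYZ};
\item the storage of higher-order differences \cite{Nagler}, and lookup tables for short blocks \cite{Jacobson}.
\end{itemize}
The new step in the construction is Lemma~\ref{lem:sparse}, which exploits sparsity and smoothness together without a logarithmic loss. Theorem~\ref{thm:lower}(ii) is an entropy argument of the kind used in \cite{Nagler}. The proof of Theorem~\ref{thm:count} applies to networks a standard principle for arrangements, that of charging each cell to a few defining constraints \cite{CS,BPR}.

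\subsection*{Organization Of The Paper}
Section~\ref{sec:prelim} fixes notation and states the results we import. Section~\ref{sec:count} proves Theorem~\ref{thm:count}. Section~\ref{sec:proofs} derives Theorems~\ref{thm:dense}--\ref{thm:lower} from six lemmata, which are proved in the appendix. Section~\ref{sec:discussion} discusses the rate and what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $N\ge2$, $L\ge1$, $0<v\le1$, and
\[
\lambda=\log(2/v),\qquad \Lambda=L\log N+\lambda,\qquad G=\lceil16/v\rceil .
\]
Thus $K\lambda=N^2L\Lambda$, $\lambda\le\log G\le5\lambda$, $\log K=O(\log(NL))$ and $\log(NL)\le L\log N$. Implied constants depend only on $s,d,D$ and on any constants in the hypotheses. They never depend on $N$, $L$, $v$ or $f$.

\subsection{Deep Feedforward Networks}
Let $\sigma(t)=\max\{t,0\}$. A ReLU network of depth $L$ is a map $A_L\circ\sigma\circ\dots\circ\sigma\circ A_0$, where the $A_j$ are affine and $\sigma$ acts componentwise. Its width is the size of its largest hidden layer. We write $\clip_Y(t)=\sigma(t+Y)-\sigma(t-Y)-Y$ for the projection onto $[-Y,Y]$.

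\begin{definition}[Gain And Admissibility]
Replace all weights and biases of a network by their absolute values, and evaluate the result at $(1,\dots,1)$. The \emph{gain} of the network is the maximum of $1$ and the resulting outputs. A map is \emph{admissible} if it is realized by a network of width $O(N)$, depth $O(L)$ and gain $2^{O(\Lambda)}$.
\end{definition}

Gain is submultiplicative under composition. Carrying a number through a layer as $\sigma(t)-\sigma(-t)$ costs a factor $2$. Hence admissibility is preserved by $O(1)$ compositions, parallel concatenations, and affine maps in $O(1)$ variables with coefficients $2^{O(\Lambda)}$.

\subsection{Imported Results}
We use the following three facts.
\begin{enumerate}
\item[(F1)] \cite[Theorem 1(ii)]{KZ}. A set $\mathcal F$ is $\tau$-dense if every compactly supported Lipschitz $f$ is an $L^1$-limit of members of $\mathcal F$ supported in $[-n_f-1,n_f+1]^d$. Here $n_f$ is the least positive integer with $\supp f\subseteq[-n_f,n_f]^d$.
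\item[(F2)] Warren's theorem, in the form of \cite[Corollary 2.1]{GJ}. Any $n\ge W$ real polynomials of degree at most $\Delta$ in $W$ variables take at most $(8e\Delta n/W)^W$ sign vectors in $\{-,0,+\}^n$.
\item[(F3)] \cite[Theorem 2]{Milnor}. The common zero set in $\R^W$ of polynomials of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{W-1}$ connected components.
\end{enumerate}

\section{Counting Sign Patterns}\label{sec:count}

We show that a pattern on all $m$ points is essentially determined by the behaviour of one network on $W$ of them. The layer-by-layer count is then needed only on those $W$ points.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Write $g_\theta$ for the network with parameters $\theta\in\R^W$, and write patterns as vectors $y\in\{\pm1\}^m$. After lowering the output bias slightly and rescaling the output, each realizable $y$ has a realization with $y_ig_\theta(x_i)\ge2$ for all $i$.

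\textbf{Step 1 -- A generic perturbation.}
Let $U$ be the set of pairs $(i,u)$, where $i\le m$ and $u$ is a hidden neuron or the output. Given $\xi\in\R^U$, evaluate the network at $x_i$ with $\xi_{i,u}$ added to the bias of each $u$. Let $z_{i,u}(\theta)$ be the resulting pre-activation of $u$. There are finitely many patterns, so for all sufficiently small $\xi$ the set
\[
\Theta_y=\{\theta:\ y_i\,z_{i,\rm out}(\theta)\ge1\text{ for all }i\}
\]
is nonempty for every realizable $y$. These sets are pairwise disjoint. Call $(i,u)$ \emph{tight} at $\theta$ if $u$ is hidden and $z_{i,u}(\theta)=0$, or if $u$ is the output and $|z_{i,u}(\theta)|=1$.

Suppose that at each point $x_i$ we replace each ReLU by either the identity or zero. The pre-activations become polynomials $p_{i,u}$ in $(\theta,\xi)$, of degree at most $j$ in $\theta$ when $u$ is in layer $j\le L+1$. Moreover, $p_{i,u}-\xi_{i,u}$ involves only $\theta$ and perturbations from earlier layers.

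Fix such a replacement, a set $T\subseteq U$ with $|T|=W+1$, and $c\in\{-1,0,1\}^T$. Solving layer by layer, the equations $p_{i,u}=c_{i,u}$ for $(i,u)\in T$ express $\xi|_T$ as a polynomial function of $\theta$ and $\xi|_{U\setminus T}$. The $\xi$ for which they have a solution therefore lie in a polynomial image of $\R^{|U|-1}$, which is a null set. Fix a small $\xi$ outside these finitely many null sets. Then at most $W$ pairs are tight at any $\theta$.

\textbf{Step 2 -- Each $\Theta_y$ contains a component of an algebraic set.}
Choose $\theta_y\in\Theta_y$ with as many tight pairs as possible, and let $T$ be the set of these pairs. Let $p_{i,u}$ be the polynomials obtained by using the identity exactly where $z_{i,u}(\theta_y)>0$. Put
\[
Z_y=\{\theta:\ p_{i,u}(\theta)=p_{i,u}(\theta_y)\text{ for all }(i,u)\in T\}.
\]
Let $P$ be the set of $\theta\in Z_y$ such that, for every $(i,u)\notin T$,
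\[
p_{i,u}(\theta)\,p_{i,u}(\theta_y)>0\ \text{ if $u$ is hidden},\qquad y_i\,p_{i,u}(\theta)>1\ \text{ if $u$ is the output}.
\]
Then $P$ is open in $Z_y$ and contains $\theta_y$.

Let $\theta$ lie in the closure of $P$. It satisfies the equations of $Z_y$ and the weak forms of these inequalities. Induction on the layers gives $z_{i,u}(\theta)=p_{i,u}(\theta)$ for all $(i,u)$. Hence $\theta\in\Theta_y$, and every pair in $T$ is tight at $\theta$. By maximality no other pair is tight, so $\theta\in P$. Thus $P$ is both open and closed in $Z_y$, and $P\subseteq\Theta_y$. Consequently $\Theta_y$ contains a connected component of $Z_y$. By (F3) and disjointness, a given set equals $Z_y$ for at most $(2L+2)^W$ patterns $y$.

\textbf{Step 3 -- Counting the algebraic sets.}
Since $|T|\le W$, some $I\subseteq\{1,\dots,m\}$ with $|I|=W$ contains every index $i$ occurring in $T$. The set $Z_y$ is determined by three data:
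\begin{enumerate}
\item[(a)] the set $I$, for which there are at most $(em/W)^W$ choices;
\item[(b)] for each $i\in I$, whether $z_{i,\rm out}(\theta_y)$ is $1$, $-1$ or neither, for which there are $3^W$ choices;
\item[(c)] the signs in $\{-,0,+\}$ of $z_{i,u}(\theta_y)$ for $i\in I$ and hidden $u$.
\end{enumerate}
Given $I$ and the signs in earlier layers, the $NW$ pre-activations in the next hidden layer are fixed polynomials of degree at most $L$. By (F2) they take at most $\min\{3^N,8eNL\}^W$ sign vectors. Multiplying over the $L$ layers and using Step 2 completes the proof.
\end{proof}

\section{Proofs Of The Main Results}\label{sec:proofs}

\subsection{Establishing Theorems~\ref{thm:dense} and~\ref{thm:upper}: The Construction}

By the first lemma, it suffices to build an admissible approximant.

\begin{lemma}[Rescaling]\label{lem:rescale}
Every admissible map is realized by a network of width $O(N)$ and depth $O(L)$ whose weights and biases are bounded by $(Nv^{-1/L})^{O(1)}$.
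\end{lemma}

The next two lemmata are known constructions, with the gain tracked.

\begin{lemma}[Basic Modules]\label{lem:basic}
Let $1\le Y\le2^{O(L\log N)}$.
\begin{enumerate}
\item[(a)] A continuous piecewise linear function on $\R$ is admissible if it is bounded by $2^{O(\Lambda)}$ and has $O(N^2L)$ knots, all of them integers of absolute value $2^{O(\Lambda)}$.
\item[(b)] Some admissible function equals $\dist(t,4\Z)$ on $[-Y,Y]$.
\item[(c)] A polynomial whose degree, coefficients and number of variables are $O(1)$ is within $1$ of an admissible function on the cube where all variables lie in $[-Y,Y]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Step Functions]\label{lem:step}
Let $w$ be an integer with $\log N\le w=O(L\log N)$. Suppose that $F$ maps $\{0,\dots,2^w-1\}$ to itself, and that its domain splits into $O(N^2L^2\log N/w)$ intervals on which it is constant. Then $F$ has an admissible extension to $\R$.
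\end{lemma}

Applied directly to the samples of $f$, Lemma~\ref{lem:step} would spend order $\lambda+\log K$ bits on each nonzero sample. The next lemma reduces this to order $\lambda$. Write $\nabla a(t)=a(t)-a(t-1)$.

\begin{lemma}[Sparse Sequences With Bounded Differences]\label{lem:sparse}
Let $a:\Z\to\Z$ vanish outside $\{0,\dots,m-1\}$, where $m=O(KG)$. Suppose that $a$ has $O(K)$ nonzero entries and that $|\nabla^ka|=O(1)$. Then $|a|=O(K^k)$, and there is an admissible $B$ with $|B(t)-a(t)|\le1$ for $t=0,\dots,m-1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The components can be treated in parallel, so assume $D=1$.

\textbf{Step 1 -- Sampling.}
Let $n=\lceil(K/v)^{1/d}\rceil$. The number of $i\in\Z^d$ with $f((i+z)/n)\ne0$ has average $n^d\mu\{f\ne0\}\le2^dK$ over $z\in[0,1)^d$. Fix a $z$ for which this number is at most $2^dK$. Put $\tilde f(t)=n^sf((t+z)/n)$, and let $c(i)$ be $\tilde f(i)$ rounded towards zero. Since $f$ vanishes on the boundary of the cube, $c$ vanishes outside $\{0,\dots,n-1\}^d$.

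The function $\tilde f$ satisfies the same H\"older condition as $f$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\text{on each ball of radius $O(1)$, $\tilde f$ is within $O(1)$ of a polynomial of degree less than $k$.}
\end{equation}
Hence the $k$-th differences of $c$ in the first coordinate are $O(1)$.

For $i\in\{0,\dots,n+k-1\}^d$, set $\iota(i)=\sum_ji_j(n+k)^{j-1}$ and $a(\iota(i))=c(i)$. Extend $a$ by zero. Each row ends with $k$ zeros, so $|\nabla^ka|=O(1)$ also across the junctions between rows. Lemma~\ref{lem:sparse}, with $m=(n+k)^d$, gives an admissible $B$ with $|B(\iota(i))-c(i)|\le1$ on this grid. It also gives a bound $|c|\le Y$ with $1\le Y\le 2^{O(L\log N)}$.

\textbf{Step 2 -- Local interpolation.}
Let $\phi(t)=\sigma(1-|t|)$, and let $\ell_0,\dots,\ell_{k-1}$ be the Lagrange polynomials for the nodes $0,\dots,k-1$. Define
\[
F(t)=\sum_{i\in\Z^d}\ \prod_{j=1}^d\phi(t_j-i_j)\sum_{\kappa\in\{0,\dots,k-1\}^d}c(i+\kappa)\prod_{j=1}^d\ell_{\kappa_j}(t_j-i_j).
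\]
Lagrange interpolation reproduces polynomials of degree less than $k$. By \eqref{eq:taylor}, the inner sum is within $O(1)$ of $\tilde f(t)$ when $\|t-i\|_\infty\le1$. The products of the $\phi$'s form a partition of unity, so $|F-\tilde f|=O(1)$ on $\R^d$.

Replace $i$ by $i-\kappa$ and sort the new index by its residue $\nu\in\{0,1,2,3\}^d$ modulo $4$. Then $F$ is a sum of $(4k)^d$ terms
\begin{equation}\label{eq:term}
\sum_{i\in J_1\times\dots\times J_d}c(i)\prod_{j=1}^d\phi(u_j-i_j)\,\ell_{\kappa_j}(u_j-i_j),\qquad u=t+\kappa .
\end{equation}
Here $J_j$ may be any subset of $\{0,\dots,n-1\}\cap(\nu_j+4\Z)$ which contains $i_j$ whenever $i\equiv\nu$ and $c(i)\ne0$. Terms with an empty $J_j$ are discarded.

\textbf{Step 3 -- Locating the input.}
We claim that the $J_j$ can be chosen so that $\phi_j(y)=\sum_{i\in J_j}\phi(y-i)$ is admissible, and so that some admissible $q_j$ equals $i$ on $[i-1,i+1]$ for every $i\in J_j$.

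If $v<N^{-L}$, then $K\le2N^2L$. Take $J_j$ as small as possible, so that $|J_j|=O(N^2L)$, and apply Lemma~\ref{lem:basic}(a).

If $v\ge N^{-L}$, then $n\le2^{O(L\log N)}$. Take $J_j$ as large as possible, and let $y'$ be the projection of $y$ onto $[\min J_j-1,\max J_j+1]$. The claim follows from Lemma~\ref{lem:basic}(b) and the formulas
\[
\phi_j(y)=\sigma\big(1-\dist(y'-\nu_j,4\Z)\big),\qquad q_j(y)=y'+1-\dist(y'+1-\nu_j,4\Z).
\]

Now write $q(u)=(q_j(u_j))_j$, extend $\iota$ linearly, and consider
\begin{equation}\label{eq:term2}
\clip_Y\big(B(\iota(q(u)))\big)\prod_{j=1}^d\phi_j(u_j)\,\ell_{\kappa_j}\big(\clip_1(u_j-q_j(u_j))\big).
\end{equation}
If some $\phi_j(u_j)$ is zero, then \eqref{eq:term} and \eqref{eq:term2} both vanish. Otherwise $q(u)$ is the only index contributing to \eqref{eq:term}, and the two expressions differ by $O(1)$. Moreover, \eqref{eq:term2} is a fixed polynomial in $2d+1$ admissible functions, each bounded by $Y$ on $\R^d$. Apply Lemma~\ref{lem:basic}(c), add the terms, substitute $t=nx-z$ and multiply by $n^{-s}$. This gives an admissible $g_0$ with
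\[
\sup_{x\in\R^d}|f(x)-g_0(x)|\le\epsilon,\qquad\text{where }\epsilon=O(n^{-s})=O\big((v/K)^{s/d}\big).
\]

\textbf{Step 4 -- Implementing the support.}
Set $g=\sigma(g_0-\epsilon)-\sigma(-g_0-\epsilon)$. Where $g>0$ we have $g=g_0-\epsilon\le f$, and where $g<0$ we have $g=g_0+\epsilon\ge f$. This proves (i). Also $|f-g|\le2\epsilon$, and $f-g$ vanishes outside a set of measure at most $v$, which proves (ii). Lemma~\ref{lem:rescale} gives (iii).
\end{proof}

To pass to other activations we need an exact simulation on all of $\R^d$.

\begin{lemma}[Change Of Activation]\label{lem:activation}
For $\varrho$ as in Theorem~\ref{thm:dense}, every compactly supported ReLU network agrees on $\R^d$ with a network with activation $\varrho$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $f$ be Lipschitz and compactly supported. After an affine change of input and a scaling of the output, Theorem~\ref{thm:upper} applies with $s=v=1$. It gives ReLU networks supported in $\supp f$ which converge to $f$ in $L^1$. Apply Lemma~\ref{lem:activation} and (F1).
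\end{proof}

\subsection{Establishing Theorem~\ref{thm:lower}: The Lower Bounds}

The hard targets consist of $M$ bumps, each placed in one of $G$ possible cells. A class which approximates all of them must realize many sign patterns.

\begin{lemma}[Approximation Requires Many Patterns]\label{lem:packing}
For every integer $M_0\ge1$ there are an integer $M\in[M_0,2^dM_0]$ and a number $\eta\asymp(v/M_0)^{s/d}$ with the following property. Let $\mathcal G$ be a class of continuous real functions. Suppose that, on every set of $GM$ points, the indicators $\mathbf 1[g>\eta/2]$ with $g\in\mathcal G$ have fewer than $\frac12G^{M/2}$ distinct restrictions. Then some scalar $f\in\HH$ satisfies
\[
\mu\{x\in[0,1]^d:\ |f(x)-g(x)|\ge\eta/2\}\ge2^{-d-9}v\qquad\text{for all }g\in\mathcal G .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By using only the first component, we may assume $D=1$. Let $W=O(N^2L)$ be as in Theorem~\ref{thm:count}. We apply Lemma~\ref{lem:packing} with $M_0\ge W$ and put $x=M/W\ge1$. Its hypothesis holds if the maximal number $\Pi$ of patterns on $GM$ points satisfies
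\begin{equation}\label{eq:need}
W^{-1}\log\Pi<\tfrac x2\log G-1 .
\end{equation}

(i) Let $\gamma=\min\{N,\log(NL)\}$. The threshold $\eta/2$ can be absorbed in the output bias, so Theorem~\ref{thm:count} gives
\[
W^{-1}\log\Pi\le\log(ex)+\log G+O(L\gamma).
\]
Since $\log G\ge\max\{4,\lambda\}$, inequality \eqref{eq:need} holds for all $x\ge A(1+L\gamma/\lambda)$, where $A$ is a large constant. Take $M_0=\lceil AW(1+L\gamma/\lambda)\rceil=O(K^*)$. For the resulting $f$, every network has $L^p$-error at least $\frac\eta2(2^{-d-9}v)^{1/p}\ge c\,v^{1/p}(v/K^*)^{s/d}$.

(ii) Let $R=(Nv^{-1/L})^b$. For inputs in $[0,1]^d$, induction on the layers shows that the output is Lipschitz in $\theta\in[-R,R]^W$, for the maximum norm, with constant at most
\[
(L+1)\big((N+d+1)R\big)^{L+1}=2^{O(\Lambda)}.
\]
Round the parameters to a grid in $[-R,R]^W$ fine enough to change the output by at most $\eta/4$. Let $\mathcal G$ be the class of rounded networks. Since $\log(1/\eta)\le O(\log(GM))=O(\Lambda+\log x)$, we can arrange that
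\[
W^{-1}\log|\mathcal G|=O(\Lambda+\log x).
\]
Thus \eqref{eq:need} holds for $\mathcal G$ whenever $x\ge A\Lambda/\lambda$, with $A=A(s,d,b)$. Take $M_0=\lceil AW\Lambda/\lambda\rceil=O(K)$. For the resulting $f$, every unrounded network has error at least $\eta/4$ on a set of measure at least $2^{-d-9}v$. The claim follows as in (i).
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Why Does The Rate Change At $v=N^{-L}$?}
The identity $K\lambda=N^2L\,(L\log N+\lambda)$ has a simple reading. Locating one occupied grid cell costs about $\lambda$ bits. Each of the $N^2L$ parameters can supply $L\log N$ bits through bit extraction, or it can mark one position directly, at any precision. The second use is the better one when $\lambda>L\log N$. In the ranges where our bounds match, no other use of the parameters gains more than a constant factor.

\subsection{What Remains Open?}
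For arbitrary weights our bounds differ by the factor $(K^*/K)^{s/d}$, which is at most $(\min\{N,\log(NL)\}/\log N)^{s/d}$. It can be unbounded only when $\log L\gg\log N\gg1$ and $v>(NL)^{-L}$. We do not close this gap. It is open already for $v=1$ \cite[Section 3.1]{Nagler}, where it reflects the gap between the VC-dimension bounds of \cite{BHLM}. Also, our constants grow at least exponentially with $d$, whereas those of \cite{Nagler} for $v=1$ are polynomial.

\section*{Conclusion}
ReLU networks need no pooling to approximate a smooth function from inside its support. Their worst-case error is governed by the volume of that support through \eqref{eq:phases}. Wherever our bounds match, requiring the network to vanish with the target costs only a constant factor.

\begin{thebibliography}{99}\small
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR} 20(63), 2019.
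\bibitem{BMM} P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd ed., 2006.
\bibitem{CS} K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem{DDFHP} I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.} 55, 2022.
\bibitem{GJ} P. Goldberg, M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{GKNV} R. Gribonval, G. Kutyniok, M. Nielsen, F. Voigtlaender. Approximation spaces of deep neural networks. \emph{Constr. Approx.} 55, 2022.
\bibitem{Jacobson} G. Jacobson. Space-efficient static trees and graphs. \emph{FOCS}, 1989.
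\bibitem{KZ} A. Kratsios, B. Zamanlooy. Do ReLU networks have an edge when approximating compactly-supported functions? \emph{TMLR}, 2022. arXiv:2204.11231.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{Milnor} J. Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.} 15, 1964.
\bibitem{Nagler} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem{NL} T. Nagler, S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. \emph{COLT}, PMLR 336, 2026.
\bibitem{NWNG} H. D. Nguyen, J. Westerhout, T. Nguyen, X. Guo. Whole-space approximation and regression with ReLU networks. arXiv:2612.13351, 2026.
\bibitem{SYZ} Z. Shen, H. Yang, S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.} 157, 2022.
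\bibitem{Siegel} J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{JMLR} 24, 2023.
\bibitem{Siegel2} J. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834.
\bibitem{VYS} G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. \emph{ICLR}, 2022.
\bibitem{YY} X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
\bibitem{Yang} Y. Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.
\bibitem{Y17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\bibitem{Y18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
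\bibitem{Zhang} Z. Zhang. Numerical neural operator: connection between numerical analysis and the operator learning and building discretized neural operators from finite element methods. arXiv:2610.11120, 2026.
\end{thebibliography}

\appendix
\section{Appendix: Proofs Of The Lemmata}

\subsection{Lemmata Supporting Theorems~\ref{thm:dense} and~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:rescale}]
Pad the network to a depth $L'\ge L$ with $L'=O(L)$, and let $\Gamma=2^{O(\Lambda)}$ be its gain. Let $\alpha_u$ be the value of the hidden neuron $u$ in the computation defining the gain. Neurons with $\alpha_u=0$ vanish identically and can be deleted.

For every other $u$, divide its bias and incoming weights by $\alpha_u$ and multiply its outgoing weights by $\alpha_u$. The realized map is unchanged. All hidden parameters are now bounded by $1$, and the output parameters by $\Gamma$. Divide the output layer by $\Gamma$. Add to each hidden layer a neuron with constant value $1$, and use it to supply the biases of the next layer. The $L'$ affine maps after the first are then linear. Multiplying each of them by $\Gamma^{1/L'}\le(Nv^{-1/L})^{O(1)}$ restores the original map.
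\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The function is a constant plus $O(N^2L)$ terms $c\,\sigma(t-p)$, with distinct integers $p$ and $|c|,|p|\le2^{O(\Lambda)}$. Split these terms into $O(L)$ sums of at most $N^2$ terms, and consider one such sum $H$.

Divide its knots into at most $N$ consecutive runs of at most $N$ knots. Let $p_{ij}$ and $c_{ij}$ be the $j$-th knot and coefficient of run $i$, with $c_{ij}=0$ for missing terms. Let $I_i$ be the convex hull of run $i$, enlarged by $1/4$ on both sides. Let $\mathcal A$ consist of the endpoints of the $I_i$ and the midpoints of the gaps between them. It has at most $3N$ points, which are $1/4$-separated.

Let $H_j^\pm$ be the bounded continuous piecewise linear function with knots in $\mathcal A$ which equals $\sigma(\pm c_{ij})(t-p_{ij})$ on each $I_i$ and vanishes at the midpoints. Outside $\mathcal A$, the function $\sigma(H_j^\pm)$ can have knots only at the $p_{ij}$, where its slope jumps by $\sigma(\pm c_{ij})$. Therefore
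\[
H_0=H-\sum_{j\le N}\big(\sigma(H_j^+)-\sigma(H_j^-)\big)
\]
has all its knots in $\mathcal A$, and it is constant near $-\infty$. So $H_0$ and all $H_j^\pm$ are affine functions of the neurons $\sigma(t-p)$, $p\in\mathcal A$, with coefficients $2^{O(\Lambda)}$. This realizes $H$ with two hidden layers, width $O(N)$ and gain $2^{O(\Lambda)}$.

Evaluate the $O(L)$ sums one after another, carrying $t$ and a running total. Each sum reads only $t$ and is only added to the total. The overall gain is therefore at most $2^{O(L)}\cdot O(L)\cdot2^{O(\Lambda)}=2^{O(\Lambda)}$.

(b) On $[0,1]$, the map $T(t)=\dist(Nt,2\Z)$ needs one hidden layer, width $O(N)$ and gain $N^{O(1)}$. Its $j$-th iterate is $T^j(t)=\dist(N^jt,2\Z)$. Take $j=O(L)$ large enough, and translate and rescale.

(c) Let $\psi$ be the piecewise linear interpolant of $q(t)=t(1-t)$ at the multiples of $1/N$ in $[0,1]$. Then $q=\psi+N^{-2}q\circ T$, and hence
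\[
\Big|q-\sum_{j=0}^{J-1}N^{-2j}\,\psi\circ T^j\Big|\le N^{-2J}\quad\text{on }[0,1].
\]
The sum is admissible for $J=O(L)$. By rescaling and the identity $4xy=|x+y|^2-|x-y|^2$, products of numbers bounded by $2^{O(L\log N)}$ can be computed admissibly to any prescribed accuracy $2^{-O(L\log N)}$. Iterating $O(1)$ times proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\beta=\lfloor\log N\rfloor$ and $Q=2^\beta$. After increasing $w$ by at most a factor $2$ and extending $F$ by a constant, we may assume that $\beta$ divides $w$. Group the intervals into $O(N^2L)$ blocks of $R=\lceil L\beta/w\rceil$ consecutive intervals. Note that $Rw=O(L\log N)$.

Consider a block with left endpoints $p_1\le\dots\le p_R$ and values $y_1,\dots,y_R$, where the last pair is repeated if the block is short. Put $y_0=0$. For every integer $t$ in the block,
\begin{equation}\label{eq:scan}
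F(t)=\sum_{j=1}^R\Big[\sigma\big(y_j-2^w\sigma(p_j-t)\big)-\sigma\big(y_{j-1}-2^w\sigma(p_j-t)\big)\Big],
\end{equation}
because the $j$-th summand is $y_j-y_{j-1}$ if $t\ge p_j$ and zero otherwise.

Write each of $p_1,y_1,\dots,p_R,y_R$ with $w/\beta$ digits in base $Q$. Concatenate them into a string $c_1c_2\cdots$ of $2Rw/\beta=O(L)$ digits, and encode the block by $z=\sum_j2c_j(2Q)^{-j}\in[0,1)$. By Lemma~\ref{lem:basic}(a), an admissible function sends each integer $t$ in the domain to the code of its block.

We have $2Qz=2c_1+z'$, where $z'\in[0,1)$ encodes the remaining digits. Hence
\[
c_1=\sum_{j=1}^{Q-1}\big[\sigma(2Qz-2j+1)-\sigma(2Qz-2j)\big],\qquad z'=2Qz-2c_1 .
\]
Read the digits in this way, assemble each $p_j$ and $y_j$ by Horner's rule, and add the corresponding summand of \eqref{eq:scan} to a running total. Only $O(1)$ numbers are carried at any time. Each digit costs depth $O(1)$, width $O(N)$ and gain $N^{O(1)}$. Each summand costs depth $O(1)$ and gain $2^{O(w)}$. This decoder has depth $O(L)$ and gain $N^{O(L)}2^{O(Rw)}=2^{O(\Lambda)}$.
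\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
The sequence $\delta=\nabla^ka$ has $O(K)$ nonzero entries, all integers of size $O(1)$, and it vanishes on the negative integers. Summing $k$ times gives
\begin{equation}\label{eq:sum}
a(t)=\sum_{u\le t}\binom{t-u+k-1}{k-1}\delta(u).
\end{equation}
Within distance $O(K)$ to the left of any $t$, there are $k$ consecutive zeros of $a$. Setting $a$ to zero on the left of this run changes neither $a(t)$ nor the values of $\delta$ to the right of the run, and it makes all other values of $\delta$ zero. Formula \eqref{eq:sum} for the modified sequence gives $|a(t)|=O(K^k)$.

If $v<N^{-L}$, the piecewise linear interpolant of $a$ has $O(K)=O(N^2L)$ knots, and Lemma~\ref{lem:basic}(a) finishes the proof. Assume from now on that $v\ge N^{-L}$. Then
\begin{equation}\label{eq:budget}
K\log G=O(N^2L^2\log N),\qquad\log(KG)=O(L\log N).
\end{equation}

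\textbf{Step 1 -- Short intervals.}
Let $1\le r\le K$ be an integer, to be chosen below. Partition $\{0,\dots,m-1\}$ by starting a new interval at every multiple of $rG$ and at every $r$-th point of $\supp\delta$. There are $O(K/r)$ intervals. Each has length at most $rG$ and contains at most $r-1$ points of $\supp\delta$ other than its left endpoint.

Let $I$ be such an interval, with left endpoint $p$. Splitting \eqref{eq:sum} into the terms with $u\le p$ and those with $u>p$ gives
\[
a(p+y)=P_I(y)+S_I(y)\qquad\text{for }p+y\in I.
\]
Here $(k-1)!\,P_I$ is a polynomial of degree less than $k$, with integer coefficients bounded by $(KG)^{O(1)}$. The value $S_I(y)$ is also bounded by $(KG)^{O(1)}$. It depends only on $y$ and on the \emph{type} of $I$, by which we mean the set
\[
\{(u-p,\delta(u)):\ u\in I,\ u>p,\ \delta(u)\ne0\}.
\]

\textbf{Step 2 -- A table for the remainders.}
There are at most $\sum_{j<r}\binom{rG}{j}O(1)^j\le(O(G))^r$ types. So the number of pairs consisting of a type and an integer $0\le y<rG$ is at most $G^{C_0r}$, with $C_0\ge1$ independent of $r$. Choose
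\[
r=\max\Big\{1,\Big\lfloor\frac{\log(NL)}{C_0\log G}\Big\rfloor\Big\}.
\]
If $r=1$, every $S_I$ is zero. Otherwise there are at most $NL$ such pairs. Number the types $\pi=0,1,\dots$. In either case Lemma~\ref{lem:basic}(a) gives an admissible $S$ such that $S(rG\pi+y)=S_I(y)$ whenever $I$ has type $\pi$ and $p+y\in I$.

\textbf{Step 3 -- Retrieval.}
Let $w=\lceil C_1\log(KG)\rceil$ for a large constant $C_1$. Then $m\le2^w$ and $\log N\le w=O(L\log N)$. The integers $p$ and $\pi$, and the coefficients of $(k-1)!\,P_I$ after a common shift, all lie in $\{0,\dots,2^w-1\}$. The choice of $r$ ensures that
\[
r\log G\ge\max\Big\{\log G,\frac{\log(NL)}{2C_0}\Big\}\ge c\,w
\]
for a constant $c>0$. By \eqref{eq:budget}, the number of intervals is $O(K/r)=O(N^2L^2\log N/w)$.

Lemma~\ref{lem:step} therefore computes each of these $k+2$ integers admissibly from $t\in I$. Lemma~\ref{lem:basic}(c), with the coefficients and $t-p$ as variables, evaluates $P_I(t-p)$ to within $1$. Adding $S(rG\pi+t-p)$ gives $B$.
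\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:activation}]
Let $t_1$ be a breakpoint of $\varrho$. For $t$ in a bounded set and $\epsilon>0$ small, we have $\varrho(t_1+\epsilon t)-\varrho(t_1)=\epsilon(\alpha t+\alpha'\sigma(t))$ with $\alpha'\ne0$. A second neuron, operating on a piece with nonzero slope, reproduces $t$. So on bounded sets of inputs every ReLU network can be simulated exactly. It remains to express the given network $g$ through bounded features.

For small $h>0$, the function $\chi(t)=\varrho(t+h)-2\varrho(t)+\varrho(t-h)$ is piecewise linear, compactly supported and not identically zero. Pick $t_0$ such that $\chi(t_0)\ne0$ and $\chi$ is affine with nonzero slope near $t_0$. Suppose that $g$ vanishes outside $[-r,r]^d$. For small $\epsilon>0$, the function $\zeta(t)=\chi(t_0+\epsilon t)/\chi(t_0)$ is at least $1/2$ on $[-r,r]$ and vanishes outside some $[-r',r']$. For small $\epsilon'>0$, the bounded function
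\[
\psi(t)=\frac{\chi(t_0+\epsilon't)-\chi(t_0)}{\epsilon'\chi'(t_0)}
\]
equals $t$ on $[-r',r']$. Put $Y(x)=2\|g\|_\infty\min_i|\zeta(x_i)|$. Then
\[
g_j(x)=\clip_{Y(x)}\big(g_j(\psi(x_1),\dots,\psi(x_d))\big),
\]
as one checks separately on $[-r,r]^d$, on the rest of $[-r',r']^d$, and outside $[-r',r']^d$. The right side is a ReLU network applied to the bounded features $\zeta(x_i)$ and $\psi(x_i)$, which one $\varrho$-layer computes.
\end{proof}

\subsection{The Lemma Supporting Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Let $n=\lceil(GM_0)^{1/d}\rceil$, $h=1/n$ and $M=\lfloor n^d/G\rfloor$. Then $M_0\le M\le2^dM_0$ and $v/34\le Mh^d\le v$. Select $GM$ cells of the grid of mesh $h$ in $[0,1]^d$, and label their lower corners $x_{j,r}$, with $j\le M$ and $r\le G$.

Fix a smooth function $\chi$, supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. For $\omega\in\{1,\dots,G\}^M$ put
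\[
f_\omega(x)=\eta\sum_{j=1}^M\chi\Big(\frac{x-x_{j,\omega_j}}h\Big),\qquad\eta=c_0h^s .
\]
The derivatives of $f_\omega$ of orders $k-1$ and $k$ are $O(c_0h^{s-k+1})$ and $O(c_0h^{s-k})$, respectively. Hence $f_\omega\in\HH$ for a small $c_0=c_0(s,d)>0$.

Suppose that the conclusion fails. Then for each $\omega$ there is $g_\omega\in\mathcal G$ such that $E_\omega=\{x\in[0,1]^d:|f_\omega-g_\omega|\ge\eta/2\}$ has measure less than $2^{-d-9}v\le\frac18M(h/2)^d$.

For $u$ uniform in $[\frac14,\frac34]^d$, let $X_u=\{x_{j,r}+hu:\ j\le M,\ r\le G\}$. The expected size of $X_u\cap E_\omega$ is at most $M/8$. Fix $u$ such that the average of $|X_u\cap E_\omega|$ over $\omega$ is at most $M/8$. Then at least half of all $\omega$ satisfy $|X_u\cap E_\omega|\le M/4$. Call these $\omega$ good.

Given a pattern on $X_u$, let $\hat\omega_j$ be the least $r$ for which $x_{j,r}+hu$ has label $1$, or let $\hat\omega_j=1$ if there is none. For the pattern $\mathbf 1[g_\omega>\eta/2]$ we have $\hat\omega_j=\omega_j$, unless $E_\omega$ contains one of the $G$ points with first index $j$. So a good $\omega$ differs from the word $\hat\omega$ of its pattern in at most $M/4$ coordinates. Since $G\ge16$, each pattern arises from at most $2^MG^{M/4}\le G^{M/2}$ good words. There are therefore at least $\frac12G^{M/2}$ patterns on $X_u$, contrary to the hypothesis.
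\end{proof}

\end{document}
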